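\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}_n}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{A Conditional Score with a Unique Root: Weighted Lasso and the Minimax Cost of Measurement Error in Sparse Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sparse logistic regression when the covariates have an unknown distribution and are observed with normal error of covariance $\Omega$, which need not be small. We give a conditional score whose expectation has exactly one root for every non-degenerate covariate distribution. The classical conditional score lacks this property. The construction extends to canonical generalized linear models. Combined with a weighted $\ell_1$-penalty, it yields a polynomial-time estimate that satisfies the usual oracle inequalities with $n$ replaced by an effective sample size of order $ne^{-\tau^2/8}/(1+\tau)$, where $\tau^2=\beta^{*T}\Omega\beta^*$. A minimax lower bound shows that, once $n$ is a large enough multiple of the sparsity times $\log p$, no estimate can improve on this factor or on the way the weights enter the bound.
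\end{abstract}

\section{Introduction}

Binary outcomes are often regressed on thousands of covariates, such as gene expression levels, of which only a few matter. The Lasso and its weighted versions are the usual tools, and their non-asymptotic theory is well developed, see \cite{vdG08} and \cite{Bunea08}. That theory treats the covariates as exact, although in these applications they are noisy measurements. We consider the classical error model
\begin{equation}\label{model}
P(Y=1\mid X)=\pi(X^T\beta^*),\qquad \pi(t)=\frac{e^t}{1+e^t},\qquad Z=X+U,\qquad U\sim N(0,\Omega),
\end{equation}
where $U$ is independent of $(X,Y)$. The data are $n$ independent copies of $(Y,Z)$. The vector $\beta^*\in\mathbb R^p$ is sparse and the law of $X$ is unknown. The matrix $\Omega$ is known or estimated. It may be singular, which allows an intercept and other exact covariates.

Our starting point is \cite{Huang20}, who ask how the penalty weights should be chosen and how measurement error changes the oracle inequality. They represent the error by a slack $\varepsilon_n$ in the cone and Stabil conditions, and their bounds tend to zero only if $\varepsilon_n$ does. For an error of fixed size the uncorrected Lasso is biased. It remains to find out whether $\beta^*$ can then be recovered by a tractable method, what the error costs, and which weights are optimal.

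For linear regression there is an extensive theory, see \cite{LW12}, \cite{BRT17} and \cite{DZ17}, and \cite{JM22} treat Poisson regression. These works rest on unbiased estimates of the error-free score, and for the logistic score no such estimate exists \citep{Stefanski89}. In fixed dimension there are two ways around this. One is the conditional score of \cite{SC85,SC87}, whose equations are known to have multiple roots \citep{HL97}. The other is to correct a \emph{weighted} logistic score, as in \cite{HW01}, \cite{Buzas09} and \cite{CHH15}. The usual weights are exponential. They require exponential moments and are inefficient when the error is large (Remark 2).

In high dimension, \cite{SFT15} proposed a conditional score Lasso, and other corrections are given by \cite{SHFT18} and \cite{BM19}. We know of no oracle inequality for these methods in model \eqref{model} with an unknown covariate law. Two recent papers treat neighbouring problems. \cite{YW26} take $X$ to be isotropic normal and both variances to be unknown. \cite{RVSP26} treat missing covariates, and their use of a monotone estimating equation is close in spirit to ours. Our contributions are as follows.

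\begin{itemize}
\item We give a conditional score whose mean points towards $\beta^*$ from every point of $\mathbb R^p$, whatever the law of $X$. We also show that the classical score can have a false root even with infinite data (Theorem \ref{root}).
\item We prove oracle inequalities for every solution of the corresponding weighted Lasso equations, and for the output of a polynomial-time algorithm (Theorem \ref{oracle}).
\item We determine the minimax cost of the error (Theorem \ref{minimax}). For $\Omega=\sigma^2I$, sparsity $d$, $\|\beta^*\|_2\le B$ and $\tau=\sigma B$, the minimax squared error for large $n/(d\log p)$ is
\[
(1+\tau)\,e^{\tau^2/8}\;\frac{(1+\sigma^2)\,d\log p+\sigma^2\tau^2}{n},
\]
up to a factor that is polynomial in $B$ and free of $\sigma,n,d,p$.
\end{itemize}

Section 2 defines the estimate and states the oracle inequalities. Section 3 explains the weights and states the lower bound. Section 4 contains the proofs. The letters $c,C$ denote positive universal constants.

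\section{The Weighted Estimate and Its Oracle Inequalities}

\subsection{$\ell_1$-penalized conditional score}

For $b\in\mathbb R^p$ put $\tau_b^2=b^T\Omega b$ and $T_b=Z^Tb+(Y-\frac12)\tau_b^2$. The classical conditional score is
$\psi^{\rm SC}(b)=\{Y-\pi(T_b)\}\{Z+(Y-\frac12)\Omega b\}$. We use instead
\begin{equation}\label{score}
\psi(b)=\{Y-\pi(T_b)\}Z+\pi'(T_b)\,\Omega b .
\end{equation}
It is obtained by adding $\{\pi(T_b)-\frac12\}\Omega b$ to the second factor of $\psi^{\rm SC}$, so it belongs to the general family of \cite{SC87}. With $G\sim N(0,1)$, define
\begin{equation}\label{rho}
\rho(\tau)=e^{-\tau^2/8}\,\E\sech(\tau G/2)\asymp\frac{e^{-\tau^2/8}}{1+\tau},\qquad \rho_b=\rho(\tau_b),\qquad\rho_*=\rho_{\beta^*}.
\end{equation}
Let $\mathcal E(b)$ be the excess logistic risk of $b$ on the true covariates. By convexity it is at most
\[
J(b)=\E\big[\{\pi(X^Tb)-\pi(X^T\beta^*)\}\,X^T(b-\beta^*)\big].
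\]

\begin{theorem}\label{root}
Suppose that $\E\|X\|_2<\infty$ and that $X$ is not supported on a proper linear subspace.

1. For every $b$ there is a function $a_b$ such that
\begin{equation}\label{identity}
\E\{\psi(b)\mid X,Y\}=a_b(X^Tb)\{Y-\pi(X^Tb)\}X,\qquad \rho_b\le a_b(t)\le\rho_b\cosh(t/2).
\end{equation}
Hence $\cD(b):=(\beta^*-b)^T\E\psi(b)\ge\rho_bJ(b)$, and $\beta^*$ is the only root of $\E\psi$.

2. For $p=2$ and $\Omega=I$, there are $\beta^*$ and a four-point law of $X$, satisfying the hypothesis, for which $\E\psi^{\rm SC}$ has a root other than $\beta^*$.

3. More generally, let $Y$ given $X$ have density $\exp\{yX^T\beta^*-A_0(X^T\beta^*)\}$ with respect to a non-degenerate measure $\nu$. Here $A_\tau(u)=\log\int e^{yu-\tau^2y^2/2}\nu(dy)$, and $A_0$ is assumed finite on $\mathbb R$. Put
\[
\psi(b)=\{Y-A_{\tau_b}'(Z^Tb+\tau_b^2Y)\}Z+A_{\tau_b}''(Z^Tb+\tau_b^2Y)\,\Omega b ,
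\]
and suppose that it is integrable for each $b$. Then $\E\psi(\beta^*)=0$, and $(\beta^*-b)^T\E\psi(b)>0$ for all $b\ne\beta^*$.
\end{theorem}

For normal responses, part 3 is the corrected least squares equation. The equality in \eqref{identity} says that $\psi$ corrects a weighted logistic score. Corrections of this kind are the subject of \cite{Buzas09}, and we claim no priority for that equality. Our results come from the two bounds on $a_b$: the lower one controls the signal and the upper one controls the noise.

Let $\Pn$ be the empirical mean. We take the weights $w_j=(\Pn Z_j^2)^{1/2}$ and put $W={\rm diag}(w_1,\dots,w_p)$. Given a compact convex set $\cB$, we call $\hat\beta\in\cB$ a \emph{solution} if
\begin{equation}\label{vi}
\Pn\psi(\hat\beta)^T(b-\hat\beta)\le\lambda\sqrt{\rho_{\hat\beta}}\,\big(\|Wb\|_1-\|W\hat\beta\|_1\big)\qquad\text{for all }b\in\cB .
\end{equation}
In the interior of $\cB$ these are the KKT equations $\Pn\psi_j(\hat\beta)\in\lambda\rho_{\hat\beta}^{1/2}w_j\,\partial|\hat\beta_j|$. For $\Omega=0$ they define the ordinary weighted Lasso. A solution always exists, by Brouwer's theorem applied to the continuous map
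\[
b\mapsto\mathop{\rm argmin}_{u\in\cB}\big\{\tfrac12\|u-b-\Pn\psi(b)\|_2^2+\lambda\sqrt{\rho_b}\,\|Wu\|_1\big\}.
\]

\subsection{Oracle inequalities}

Let $H=\{j:\beta^*_j\neq0\}$, $w_j^*=(\E Z_j^2)^{1/2}$ and $\bar\rho=\min_{b\in\cB}\rho_b$. Fix $M\ge2$, $L\ge1$ and $r\ge1$.

\begin{itemize}
\item \textbf{Assumption 1}: $\E\exp\{(v^TZ)^2/M^2\}\le2$ for all unit vectors $v$. For every $j$, $w_j^*\ge1/M$ and $\E\exp\{X_j^2/(Lw_j^*)^2\}\le2$.
\item \textbf{Assumption 2}: $\beta^*\in\cB$, and every $b\in\cB$ has $\|b\|_2\le M$ and $\|b\|_1\le r$.
\item \textbf{Assumption 3}: $J(b)\ge\kappa\|b-\beta^*\|_2^2$ on $\cB$, for some $\kappa\in[1/M,1]$.
\end{itemize}

Assumption 3 takes the place of the Stabil Condition. It concerns the error-free population and does not involve $\Omega$. For sub-Gaussian $X$ it amounts to a lower bound on the smallest eigenvalue of $\E XX^T$. The number $M$ may be enlarged at will, because it does not appear in the bounds \eqref{bounds}.

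\begin{theorem}\label{oracle}
There is a universal constant $C_0$ with the following property. Let Assumptions 1--3 hold and let $\delta\in(0,1)$. Put $\ell=\log(12p/\delta)$ and $\ell_0=\log(12/\delta)$, and suppose that
\begin{equation}\label{lambda}
70L\sqrt{\ell/n}\le\lambda\le\frac{\sqrt{\bar\rho}}{M^{C_0}r}.
\end{equation}
Define
\[
\cR=\frac1{\rho_*}\Big\{\lambda^2\sum_{j\in H}w_j^2+\frac{\ell_0\|\Omega\beta^*\|_2^2}{n}\Big\}.
\]
With probability at least $1-\delta$, the following hold.

1. Every solution of \eqref{vi} satisfies
\begin{equation}\label{bounds}
\|\hat\beta-\beta^*\|_2^2\le\frac{32\cR}{\kappa^2},\qquad
\|W(\hat\beta-\beta^*)\|_1\le\frac{48\sqrt{\rho_*}\,\cR}{\kappa\lambda},\qquad
\mathcal E(\hat\beta)\le\frac{32\cR}{\kappa}.
\end{equation}

2. Let $g(b)=-\rho_b^{-1}\Pn\psi(b)+\lambda\rho_b^{-1/2}W\sign(b)$, and let $\Pi$ be the projection onto $\cB$. From any $b^1\in\cB$, iterate
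\[
b^{t+1}=\Pi\Big\{b^t-\frac{\bar\rho}{M^2\sqrt{pN}}\,g(b^t)\Big\}.
\]
The average of $b^1,\dots,b^N$ satisfies \eqref{bounds} with $\cR$ replaced by $\cR+M^4\bar\rho^{-1}\sqrt{p/N}$.
\end{theorem}

\textbf{Remark 1}: With the smallest permitted $\lambda$, the squared error is at most a universal multiple of
\[
\frac{L^2\,\ell\sum_{j\in H}\E Z_j^2+\ell_0\|\Omega\beta^*\|_2^2}{\kappa^2\,n\rho_*}.
\]
Thus $n\rho_*$ acts as the sample size. This choice of $\lambda$ does not require $\rho_*$ to be known. If $r$ is of order $M\sqrt{|H|}$, then \eqref{lambda} asks that $n\bar\rho$ exceed $|H|\ell$ times a polynomial in $M$ and $L$. Since \eqref{lambda} gives $M^4/\bar\rho\le n$, polynomially many iterations suffice. The projection is elementary when $\cB$ is the intersection of an $\ell_1$-ball and an $\ell_2$-ball.

\textbf{Remark 2}: Exponential weights square the exponential cost. Their symmetric version replaces $Y-\pi(T_b)$ in $\psi^{\rm SC}$ by $Se^{-ST_b/2}$, where $S=2Y-1$. Take $X\sim N(0,I)$, $\Omega=\sigma^2I$, $\tau=\tau_{\beta^*}$ and $j\notin H$. At $\beta^*$, the $j$th coordinate of that score has variance $1+\sigma^2$ and mean slope $-\frac12e^{-\tau^2/8}\E\sech(X^T\beta^*/2)$. The sandwich variance is therefore at least $4(1+\sigma^2)e^{\tau^2/4}$.

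\textbf{Remark 3}: By \eqref{bounds}, every solution selects all of $H$ as soon as $\min_{j\in H}|\beta_j^*|>\sqrt{32\cR}/\kappa$.

\begin{corollary}\label{plug}
Let $\tilde\Omega$ be positive semidefinite, possibly data-dependent, with $\|\tilde\Omega-\Omega\|_{\rm op}\le\varepsilon\le M^{-C_0}$. On the event of Theorem \ref{oracle}, every solution computed with $\tilde\Omega$ in place of $\Omega$ satisfies
$\|\hat\beta-\beta^*\|_2^2\le64\cR/\kappa^2+M^C\varepsilon^2$.
\end{corollary}

For example, a diagonal $\Omega$ estimated from duplicate measurements on the $n$ subjects has $\varepsilon\le CM^2\sqrt{\ell/n}$ with probability at least $1-\delta$.

\section{Data-dependent Weights and Their Optimality}

The penalty has to dominate the score at $\beta^*$. The next lemma gives the size of that score.

\begin{lemma}\label{noise}
Let Assumption 1 hold and let $n\rho_*\ge100\ell$. With probability at least $1-\delta/3$,
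\[
\Pn\psi(\beta^*)=\xi+\zeta\,\Omega\beta^*,\qquad|\xi_j|\le6Lw_j^*\sqrt{\rho_*\ell/n}\ \text{ for all }j,\qquad|\zeta|\le\sqrt{\rho_*\ell_0/n}.
\]
\end{lemma}

This leads to the Type II weights of \cite{Huang20}, computed from the observed columns and multiplied by $\sqrt{\rho_b}$. The last factor reflects the variance of the residual $Y-\pi(T_b)$. A bounded difference inequality uses only its range and would miss this factor.

We now show that these weights attain the minimax rate, also for unequal error variances. Let $q\ge\max(16,d)$ and $p=dq+1$. Split the coordinates into $\{0\}$ and blocks $I_1,\dots,I_d$ of size $q$. Let $\Omega$ be diagonal, with entries $\sigma_k^2$ on $I_k$ and $\sigma^2=\max_k\sigma_k^2>0$ at coordinate $0$. For $B>0$, let $\mathcal P$ be the set of models \eqref{model} in which
\begin{itemize}
\item $\|\beta^*\|_2\le B$, and $\beta^*$ has at most one non-zero entry in each block;
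\item the law of $X$ has a density between $1/2$ and $3/2$ with respect to $N(0,I_p)$.
\end{itemize}

\begin{theorem}\label{minimax}
Put
\[
\mathcal M_n=\frac{\sum_{k=1}^d(1+\sigma_k^2)\log p+\sigma^4B^2}{n\,\rho(\sigma B)} .
\]
There is a number $n_0$, depending only on $B$ and $\sigma$, such that the following hold whenever $n\ge n_0\,d\log p$.

1. Every estimate $\tilde\beta$ satisfies $\sup_{\mathcal P}P(\|\tilde\beta-\beta^*\|_2^2\ge c\mathcal M_n)\ge1/3$.

2. Take $\cB=\{b:\|b\|_2\le B,\ \|b\|_1\le B\sqrt{d+1}\}$, $\delta=0.01$ and $\lambda=210\sqrt{\ell/n}$. Under each model in $\mathcal P$, with probability at least $0.99$, every solution satisfies $\|\hat\beta-\beta^*\|_2^2\le C(1+B)^6\mathcal M_n$.
\end{theorem}

For equal variances, part 2 holds for all $(d+1)$-sparse vectors of norm at most $B$. This gives the rate displayed in Section 1. For bounded $B$ the two bounds agree up to constants, uniformly in the error variances. For growing $B$ they differ by a polynomial, so the exponent $1/8$ is exact in that case too.

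\section{Proofs}

We write $\PP$ for expectation over one observation. Put
\[
S=2Y-1,\quad V=SZ,\quad\Delta_b=V+\Omega b/2,\quad m_b=b^T\Delta_b=ST_b,\quad\omega_b=\pi(-m_b),\quad\eta=X^T\beta^* .
\]
Then $\psi(b)=\omega_bV+\pi'(m_b)\Omega b$ and $\psi^{\rm SC}(b)=\omega_b\Delta_b$. We often use
\begin{equation}\label{elem}
\pi(t)=\tfrac12e^{t/2}\sech(t/2),\qquad\pi(t+u)\le e^{|u|}\pi(t),\qquad\max\{|\pi''(t)|,|\pi'''(t)|\}\le\pi'(t)\le\pi(\pm t).
\end{equation}
Bernstein's inequality is used in the following form \citep[Theorem 2.10]{BLM13}. If i.i.d.\ centred variables have $k$th absolute moments at most $\frac{k!}2vs^{k-2}$ for all $k\ge2$, then their mean exceeds $\sqrt{2vx/n}+sx/n$ in absolute value with probability at most $2e^{-x}$.

\subsection{The Proof of Theorem \ref{root}}

Fix $b$, and put $t=X^Tb$ and $\tau=\tau_b$. Given $(X,Y)$, the vector $SU$ is $N(0,\Omega)$. Tilting its law by $e^{-b^TSU/2}$ shifts its mean to $-\Omega b/2$, with normalizing constant $e^{\tau^2/8}$. So the first identity of \eqref{elem} gives, for every $F$ for which the expectations exist,
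\begin{equation}\label{tilt}
\E\{\omega_bF(\Delta_b)\mid X,Y\}=\tfrac12e^{-\tau^2/8}e^{-St/2}\,\E\{F(SZ)\sech(b^TZ/2)\mid X,Y\}.
\end{equation}
Average over $S$, whose conditional probabilities are $\frac12e^{S\eta/2}\sech(\eta/2)$. With $y=(\eta-t)/2$,
\begin{equation}\label{tilt2}
\E\{\omega_bF(\Delta_b)\mid X\}=\frac{e^{-\tau^2/8}\,\E\{F(Z)\sech(b^TZ/2)\mid X\}}{2\cosh(\eta/2)}\times
\begin{cases}\cosh y,&F\text{ even},\\ \sinh y,&F\text{ odd}.\end{cases}
\end{equation}

\emph{Part 1.} Let $\rho(\tau,t)=e^{-\tau^2/8}\E\sech\{(t+\tau G)/2\}$ and $a_b(t)=\rho(\tau,t)\cosh(t/2)$. Taking $F=1$ in \eqref{tilt} gives $\E(\omega_b\mid X,Y)=a_b(t)\pi(-St)$. Gaussian integration by parts gives
\[
\E(\omega_bSU\mid X,Y)=-\E\{\pi'(m_b)\mid X,Y\}\,\Omega b .
\]
Hence $\E\{\psi(b)\mid X,Y\}=a_b(t)S\pi(-St)X$, which is the equality in \eqref{identity}.

The function $\sech$ is a mixture of indicators of centred intervals, so $\rho(\tau,t)\le\rho(\tau)$. This is the upper bound on $a_b$. Convexity of $x\mapsto1/x$ gives
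\[
\tfrac12\{\sech(u+v)+\sech(u-v)\}\ge\sech u\,\sech v .
\]
With $u=t/2$ and $v=\tau G/2$ this is the lower bound. The remaining claims follow by taking expectations, since $J(b)>0$ for $b\ne\beta^*$.

\emph{Part 2.} Take $\beta^*=e_2$ and $b=e_1$. By \eqref{tilt2}, whenever $x_2>x_1$ the vector $\E\{\psi^{\rm SC}(b)\mid X=x\}$ is a positive multiple of $(f(x_1),x_2)$, where
\[
f(u)=\frac{\E[(u+G)\sech\{(u+G)/2\}]}{\E\sech\{(u+G)/2\}} .
\]
The function $f$ is odd. It is not linear, because $f(u)-u\to-1/2$ as $u\to\infty$. Choose $u_1,u_2$ so that $(f(u_1),u_1)$ and $(f(u_2),u_2)$ are linearly independent. For small $\epsilon>0$, the origin is interior to the convex hull of the four points $(f(u),u+\epsilon)$, $u\in\{\pm u_1,\pm u_2\}$. Suitable positive masses on the four design points $(u,u+\epsilon)$ therefore give $\E\psi^{\rm SC}(b)=0$. These points span $\mathbb R^2$.

\emph{Part 3.} For $\tau>0$ the function $A_\tau$ is convex and at most $u^2/(2\tau^2)+A_0(0)$. So $A_\tau'$ grows at most linearly, and integration by parts is valid. For $\tau=0$ we have $\Omega b=0$ and it is not needed. In both cases
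\[
\E\{\psi(b)\mid X\}=\E\{Y-A_\tau'(t+\tau^2Y+\tau G)\mid X\}\,X .
\]
By Bayes' formula, $A_\tau'(\eta+\tau^2Y+\tau G)=\E(Y\mid X,\tau Y+G)$. Thus the scalar factor vanishes at $t=\eta$. It is strictly decreasing in $t$, so it has the sign of $\eta-t=X^T(\beta^*-b)$. \qed

\medskip
We record two facts for later use. By \eqref{tilt2}, $\E(\omega_b\mid X)=\rho(\tau,t)\cosh y/\{2\cosh(\eta/2)\}$. By \eqref{identity}, $\cD(b)=\E\{\rho(\tau,t)\,y\sinh y/\cosh(\eta/2)\}$. Since $\cosh y\le1+y\sinh y$,
\begin{equation}\label{self}
\PP\omega_b\le\tfrac12\rho_b\,\E\cosh\{X^T(b-\beta^*)/2\},\qquad\PP\omega_b\le\tfrac12\rho_b+\tfrac12\cD(b).
\end{equation}
Next, \eqref{tilt} at $t=0$ shows that $\rho(\tau)=2\E\pi(\tau G-\tau^2/2)$. Its derivative with respect to $\tau^2$ is $\E(\pi''-\pi')=-2\E(\pi\pi')$, evaluated at the same argument. Therefore
\begin{equation}\label{logrho}
-\tfrac14\le\frac{d\log\rho}{d(\tau^2)}\le0 .
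\end{equation}

\subsection{The Proof of Theorem \ref{oracle}}

Write $h=b-\beta^*$, $\lambda_b=\lambda/\sqrt{\rho_b}$, $\lambda_*=\lambda/\sqrt{\rho_*}$ and
\[
\cG(b)=-\rho_b^{-1}\Pn\psi(b)^Th+\lambda_b\big(\|Wb\|_1-\|W\beta^*\|_1\big).
\]
We shall prove that, with probability at least $1-\delta$,
\begin{equation}\label{key}
\cG(b)\ge\tfrac12J(b)+\tfrac13\lambda_*\|Wh\|_1-16\cR/\kappa\qquad\text{for all }b\in\cB .
\end{equation}
The use of an $\ell_1$ side constraint, with separate bounds near and far from $\beta^*$, follows \cite{LW15}. The additional difficulty is that the signal $\cD(b)$ can be exponentially small, so deviations must be bounded relative to $\PP\omega_b$.

Assumptions 1 and 2 give $w_j^*\le M$, $\|\Omega\|_{\rm op}\le M^2$ and $|\tau_b^2-\tau_{b'}^2|\le2M^3\|b-b'\|_2$ on $\cB$. With \eqref{logrho} they give $\log(1/\bar\rho)\le M^4/4$.

\subsubsection*{Step 1: The order of the tuning parameter (proof of Lemma \ref{noise})}

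Take $b=\beta^*$ and drop it from the notation. We have
\[
\psi=\omega\Delta+\omega\{\pi(m)-\tfrac12\}\,\Omega\beta^* .
\]
Let $\xi=\Pn\omega\Delta$ and $\zeta=\Pn\omega\{\pi(m)-\frac12\}$. Both are centred, by the odd case of \eqref{tilt2} with $y=0$.

Put $s^2=8L^2w_j^{*2}$. We use the even case of \eqref{tilt2} and the inequality $\sech\{(\eta+u)/2\}\le2\cosh(\eta/2)\sech(u/2)$. They give
\[
\E\,\omega e^{\Delta_j^2/s^2}\le\E e^{2X_j^2/s^2}\cdot e^{-\tau^2/8}\,\E\{e^{2U_j^2/s^2}\sech(U^T\beta^*/2)\}.
\]
The conditional mean of $e^{2U_j^2/s^2}$ given $U^T\beta^*$ is a non-decreasing function of $|U^T\beta^*|$, while the $\sech$ factor is decreasing. By Chebyshev's association inequality the right side is at most $2^{1/4}\cdot\sqrt2\,\rho_*\le2\rho_*$.

Since $\omega^k\le\omega$ and $x^{k/2}\le\Gamma(k/2+1)e^x$, we obtain $\E|\omega\Delta_j|^k\le\frac{k!}2\cdot2\rho_*s^k$ for $k\ge2$. Bernstein's inequality gives $|\xi_j|\le2s\sqrt{\rho_*\ell/n}+s\ell/n$ for all $j$, except with probability $\delta/6$. As $n\rho_*\ge100\ell$, this implies the stated bound.

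The summands of $\zeta$ are bounded by $1/2$. By \eqref{self} their variance is at most $\PP\omega/4\le\rho_*/8$. Bernstein's inequality with $x=\ell_0$ gives the bound on $\zeta$, except with probability $\delta/6$. \qed

\subsubsection*{Step 2: A uniform relative deviation bound}

Put $\|v\|_{(R)}=\max(\|v\|_2,\|v\|_1/R)$.

\begin{lemma}\label{uniform}
There is a universal constant $C_1$ with the following property. Let $\varrho\in[\bar\rho,1]$, $R\ge r$ and $n\varrho\ge M^{C_1}R^2\ell$. With probability at least $1-\delta/4$,
\begin{align}
\big|(\Pn-\PP)\,\phi(m_b)(v^TV)^k\big|&\le M^{-16}(\PP\omega_b+\varrho),\label{u1}\\
\Pn\,\omega_b\{1+(v^TV)^2\}&\le M^{C_1}(\PP\omega_b+\varrho),\label{u2}
\end{align}
for all $b\in\cB$, $\|v\|_{(R)}\le1$, $k\in\{0,1,2\}$ and $\phi\in\{\pi(-\,\cdot\,),\pi',\pi''\}$.
\end{lemma}

\begin{proof}
Let $A$ be a large universal constant, and put
\[
\theta=M^{-A},\qquad\varrho_0=\theta\varrho,\qquad\Lambda^2=16M^2\log(64M^2/\varrho_0),\qquad K=\lceil4R^2/\theta^2\rceil .
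\]
Then $2\le\Lambda^2\le CAM^6$. Below, $Q$ stands for either $\PP$ or $\Pn$.

\emph{Tails.} We claim that, except with probability $(5p)^K\exp\{-n\varrho_0/(32M^2)\}$,
\begin{equation}\label{tail}
Q(|u^TV|-\Lambda)_+^2\le\varrho_0\qquad\text{whenever }\|u\|_2\le1,\ \|u\|_1\le\sqrt K .
\end{equation}
These $u$ lie in twice the convex hull of the $K$-sparse vectors of the unit ball \citep[Lemma 3.1]{PV13}. Taking a $\frac12$-net on each support, they lie in the convex hull of at most $(5p)^K$ vectors of norm at most $4$. The left side of \eqref{tail} is convex in $u$, so only those vectors need to be checked. For each of them, Assumption 1 gives
\[
\E\exp\Big\{\frac{(|u^TV|-\Lambda)_+^2}{16M^2}\Big\}\le1+2e^{-\Lambda^2/(16M^2)}=1+\frac{\varrho_0}{32M^2}.
\]
This gives \eqref{tail} for $\PP$. Chernoff's bound gives it for $\Pn$.

Let $f_{b,v}$ be $\phi(m_b)(v^TV)^k$ with $v^TV$ clipped to $[-2\Lambda,2\Lambda]$. Since $x^21\{|x|>2\Lambda\}\le4(|x|-\Lambda)_+^2$, clipping changes the $Q$-mean by at most $4\varrho_0$. Also $|f_{b,v}|\le4\Lambda^2\omega_b$, by \eqref{elem}.

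\emph{Nets.} By Maurey's sampling argument, each point of the $\ell_1$-ball of radius $R$ is within Euclidean distance $R/\sqrt K\le\theta/2$ of an average of $K$ elements of $\{0,\pm Re_j\}$. So $\cB$ and $\{\|v\|_{(R)}\le1\}$ each contain a $\theta$-net with at most $(2p+1)^K$ points. Let $b',v'$ be net points within $\theta$ of $b,v$. Both $(b-b')/\theta$ and $(v-v')/\theta$ are covered by \eqref{tail}. Hence, outside a set of $Q$-measure at most $2\varrho_0/\Lambda^2$,
\[
\max\{|m_b-m_{b'}|,\ |(v-v')^TV|\}\le\vartheta:=(2\Lambda+M^3)\theta\le1 .
\]
Where this holds, \eqref{elem} gives $|f_{b,v}-f_{b',v'}|\le15\Lambda^2\vartheta\,\omega_{b'}$ and $\omega_{b'}\le e\,\omega_b$. Consequently
\[
Q|f_{b,v}-f_{b',v'}|\le15\Lambda^2\vartheta\,Q\omega_{b'}+16\varrho_0,\qquad\PP\omega_{b'}\le e\,\PP\omega_b+\varrho .
\]

\emph{Net points.} We have $\PP f_{b',v'}^2\le16\Lambda^4\PP\omega_{b'}$. By Bernstein's inequality,
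\[
|(\Pn-\PP)f_{b',v'}|\le\theta(\PP\omega_{b'}+\varrho)
\]
for all net points and all $k,\phi$, except with probability $18(2p+1)^{2K}\exp\{-n\theta^2\varrho/(100\Lambda^4)\}$. This includes the case $f_{b',v'}=\omega_{b'}$.

Altogether, the left side of \eqref{u1} is at most $C\Lambda^2\vartheta(\PP\omega_b+\varrho)$. The factor $C\Lambda^2\vartheta$ is at most $CA^{3/2}M^{9-A}$, which is below $M^{-16}$ for a large universal $A$. The left side of \eqref{u2} is at most $(1+4\Lambda^2)\Pn\omega_b+4\varrho_0$. With $A$ fixed, a large $C_1$ gives \eqref{u2} and makes the total failure probability at most $\delta/4$.
\end{proof}

We apply the lemma twice: with $(\varrho,R)=(\bar\rho,r)$, and with $(\varrho,R)=(\rho_*,R_*)$, where $R_*^2=8r/\lambda_*$. Condition \eqref{lambda} gives
\[
n\bar\rho\ge M^{2C_0}r^2\ell,\qquad R_*\ge r,\qquad\frac{R_*^2\ell}{n\rho_*}\le R_*^2\lambda_*^2=8r\lambda_*\le8M^{-C_0}.
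\]
So both applications, and Lemma \ref{noise}, are valid for large $C_0$. Moreover $Z_j^2/w_j^{*2}$ has sub-exponential norm at most $M^4$. Bernstein's inequality thus gives $\frac12\le w_j/w_j^*\le2$ for all $j$, except with probability $\delta/6$. We work on the intersection of these four events, which has probability at least $1-\delta$. On it, $1/(2M)\le w_j\le2M$.

\subsubsection*{Step 3: Points far from $\beta^*$}

Suppose that $\|h\|_2>M^{-3}$. Then $\cD(b)/\rho_b\ge J(b)\ge M^{-7}$. So \eqref{self} gives
\begin{equation}\label{faromega}
\PP\omega_b+\bar\rho\le2M^7\cD(b).
\end{equation}
We have $\psi(b)^Th=\omega_bh^TV+\pi'(m_b)h^T\Omega b$, with $\|h\|_{(r)}\le2M$ and $|h^T\Omega b|\le2M^4$. By \eqref{u1},
\[
|(\Pn-\PP)\psi(b)^Th|\le4M^4\cdot M^{-16}\cdot2M^7\cD(b)\le\tfrac14\cD(b).
\]
Also $\lambda\bar\rho^{-1/2}\|Wh\|_1\le4M^{1-C_0}\le J(b)/8$. Therefore
\begin{equation}\label{far}
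\cG(b)\ge\frac{\cD(b)}{2\rho_b}+\lambda\bar\rho^{-1/2}\|Wh\|_1,
\end{equation}
which implies \eqref{key}.

\subsubsection*{Step 4: Points near $\beta^*$}

Suppose that $\|h\|_2\le M^{-3}$, and let $b_s=\beta^*+sh$ for $0\le s\le1$. By \eqref{logrho}, $\frac12\le\rho_{b_s}/\rho_*\le2$. Jensen's inequality and Assumption 1 give $\E\cosh(h^TX/2)\le\E e^{(h^TZ)^2/8}\le2$. So $\PP\omega_{b_s}\le2\rho_*$, by \eqref{self}.

Put $z=h^TV$ and $c_s=h^T\Omega b_s$, so that $|c_s|\le M^3\|h\|_2$. Then
\[
\frac d{ds}\psi(b_s)^Th=-\pi'(m_{b_s})\,z(z+c_s)+\pi''(m_{b_s})\,c_s(z+c_s)+\pi'(m_{b_s})\,h^T\Omega h .
\]
Apply \eqref{u1} with $(\rho_*,R_*)$ to each term, and integrate over $s$. This gives
\[
\rho_b^{-1}\big|(\Pn-\PP)\{\psi(b)-\psi(\beta^*)\}^Th\big|\le2M^6\cdot M^{-16}\cdot\frac{3\rho_*}{\rho_b}\|h\|_{(R_*)}^2\le\frac{\|h\|_{(R_*)}^2}{4M}.
\]
Since $\|h\|_1^2\le4Mr\|Wh\|_1$, Assumption 3 and the choice of $R_*$ give
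\begin{equation}\label{absorb}
\frac{\|h\|_{(R_*)}^2}{4M}\le\tfrac14J(b)+\tfrac18\lambda_*\|Wh\|_1\le\tfrac14J(b)+\tfrac14\lambda_b\|Wh\|_1 .
\end{equation}
By Lemma \ref{noise} and \eqref{lambda},
\[
\rho_b^{-1}|\Pn\psi(\beta^*)^Th|\le\tfrac14\lambda_b\|Wh\|_1+\mu\|h\|_2,\qquad\mu=2\|\Omega\beta^*\|_2\sqrt{\ell_0/(n\rho_*)}.
\]
Finally, $\|Wb\|_1-\|W\beta^*\|_1\ge\|Wh\|_1-2\|w_H\|_2\|h\|_2$. Combining these bounds with $\cD(b)\ge\rho_bJ(b)$, we get
\[
\cG(b)\ge\tfrac34J(b)+\tfrac12\lambda_b\|Wh\|_1-(2\lambda_b\|w_H\|_2+\mu)\|h\|_2 .
\]
The subtracted term is at most $\frac\kappa4\|h\|_2^2+(2\lambda_b\|w_H\|_2+\mu)^2/\kappa\le\frac14J(b)+16\cR/\kappa$. As $\lambda_b/2\ge\lambda_*/3$, this proves \eqref{key}.

\subsubsection*{Step 5: The error bounds}

Taking $b=\beta^*$ in \eqref{vi} shows that $\cG(\hat\beta)\le0$. Part 1 follows from \eqref{key}, Assumption 3 and $\mathcal E\le J$.

For part 2, note that $g(b)^Th\ge\cG(b)$. Since $\Pn\|Z\|_2\le\|w\|_2\le2M\sqrt p$, we also have $\|g(b)\|_2\le\bar g:=2M^3\sqrt p/\bar\rho$. The step size is $\gamma=2M/(\bar g\sqrt N)$, and
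\[
\|b^{t+1}-\beta^*\|_2^2\le\|b^t-\beta^*\|_2^2-2\gamma\,\cG(b^t)+\gamma^2\bar g^2 .
\]
Summing gives $N^{-1}\sum_t\cG(b^t)\le4M^4\bar\rho^{-1}\sqrt{p/N}$. Now average \eqref{key} over the iterates, and use the convexity of the three losses in \eqref{bounds}. \qed

\subsection{Proof of Corollary \ref{plug}}

Let $b$ be a solution computed with $\tilde\Omega$, and let $\tilde\psi$ be the corresponding score. Replacing $\Omega$ by $\tilde\Omega$ changes $\tau_b^2$ by at most $\varepsilon M^2$. By \eqref{logrho}, it multiplies $\sqrt{\rho_b}$ by a number within $\varepsilon M^2$ of $1$. By \eqref{elem},
\[
|\{\tilde\psi(b)-\psi(b)\}^Th|\le\varepsilon M^C\omega_b(|h^TV|+\|h\|_2).
\]
So \eqref{vi} and \eqref{u2} give, for either choice of $(\varrho,R)$,
\[
\cG(b)\le\varepsilon M^C\|h\|_{(R)}\frac{\PP\omega_b+\varrho}{\rho_b}+\varepsilon M^2\lambda_b\|Wh\|_1 ,
\]
where $C$ does not depend on $C_0$. If $\|h\|_2>M^{-3}$, this contradicts \eqref{faromega} and \eqref{far} for large $C_0$. Otherwise the first term is at most $\|h\|_{(R_*)}^2/(4M)+M^C\varepsilon^2$. Then \eqref{absorb} and \eqref{key} give $\frac14J(b)\le16\cR/\kappa+M^C\varepsilon^2$, and Assumption 3 completes the proof. \qed

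\subsection{The Proof of Theorem \ref{minimax}}

We begin with part 2. If $\|b\|_2\le B$ and $u$ is a unit vector parallel to $b$, then
\[
\E\{\pi'(X^Tb)(h^TX)^2\}\ge\tfrac12\pi'(1)\,\E_{N(0,I)}\big[(h^TX)^21\{|u^TX|\le(1+B)^{-1}\}\big]\ge\frac{c\|h\|_2^2}{(1+B)^3}.
\]
Integrating along segments gives Assumption 3 with $\kappa=c(1+B)^{-3}$. Assumptions 1 and 2 hold with $L=3$, $r=(1+B)\sqrt{d+1}$ and an $M$ that depends only on $B$ and $\sigma$. Further, $\rho_*\ge\bar\rho\ge\rho(\sigma B)$, $\|\Omega\beta^*\|_2\le\sigma^2B$ and $\sum_{j\in H}w_j^{*2}\le3\sum_k(1+\sigma_k^2)$. Theorem \ref{oracle}, on whose event $w_j\le2w_j^*$, gives part 2.

For part 1 we perturb the coefficient and the covariate law together, so that the two changes nearly cancel in the observed data. This is a high-dimensional form of the least favourable submodels behind the efficiency bound in \cite{SC87} and \cite{vdV96}. It suffices to obtain each of the two terms of $\mathcal M_n$ separately. Below, ``small'' means below a threshold that depends only on $B$ and $\sigma$.

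\subsubsection*{Step 1: The base model}

Choose $B_0\in[B/2,B)$ with $\sigma^2(B^2-B_0^2)\le1$. Put $\tau=\sigma B_0$ and $\rho=\rho(\tau)$. By \eqref{logrho}, $\rho\le2\rho(\sigma B)$. The base model has $X\sim N(0,I)$ and coefficient $B_0e_0$. All expectations below refer to it.

Let $\eta=B_0X_0$ and $T=B_0Z_0+S\tau^2/2$. Write $\varphi_\tau$ for the $N(0,\tau^2)$ density. The joint density of $(X_0,S,T)$ is
\begin{equation}\label{joint}
\tfrac12e^{-\tau^2/8}\,\varphi_1(X_0)\sech(\eta/2)\,\varphi_\tau(T-\eta)\,e^{ST/2}.
\end{equation}
So $X_0$ and $Y$ are independent given $T$, and $\E(Y\mid T)=\pi(T)$. By \eqref{self}, $\E\{Y-\pi(T)\}^2\le\rho/2$.

The functions $\E\{\alpha(X_0)\mid T\}$ with $\alpha$ bounded are dense in $L^2(T)$. Indeed, if $f(T)$ is orthogonal to all of them, then $\E\{f(T)\mid X_0\}=0$. By \eqref{joint}, $\int f(u)\cosh(u/2)\varphi_\tau(u-\eta)\,du=0$ for almost every $\eta$. Uniqueness of Laplace transforms gives $f=0$.

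\subsubsection*{Step 2: The term with $\log p$}

By Step 1, there is a bounded $\alpha$, depending only on $B$ and $\sigma$, such that
\[
\E\big[Y-\E\{\alpha(X_0)\mid T\}\big]^2\le\rho .
\]
For $\theta\in\mathbb R^p$ with $\theta_0=0$, take the coefficient $B_0e_0+\theta$, and give $X$ the relative density
\[
1+\tfrac12\tanh\big[2\{\pi(B_0x_0)-\alpha(x_0)\}\,\theta^Tx\big].
\]
It integrates to one by symmetry, and the model lies in $\mathcal P$ when $\theta$ is small and has at most one non-zero entry per block. Let $P_\theta$ be the resulting law of $(Y,Z)$.

The complete-data likelihood ratio against the base model is $F(\theta^TX)$, where
\[
F(u)=\frac{\pi\{S(\eta+u)\}}{\pi(S\eta)}\Big(1+\tfrac12\tanh\big[2\{\pi(\eta)-\alpha(X_0)\}u\big]\Big).
\]
We have $F'(0)=Y-\alpha(X_0)$. By \eqref{elem}, $F(u)\ge\frac12e^{-|u|}$ and $|F''(u)|\le C_\alpha e^{|u|}$, where $C_\alpha$ denotes constants depending only on $\sup|\alpha|$.

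Let $\theta=\theta'+\epsilon e_j$, where $j\in I_k$, $\epsilon>0$, $\theta'$ vanishes on $I_k$, and $\|\theta\|_2\le1$. With $\chi=|\theta'^TX|+\epsilon|X_j|$,
\[
F(\theta^TX)-F(\theta'^TX)=\epsilon F'(0)X_j+\Xi,\qquad|\Xi|\le C_\alpha\epsilon|X_j|\chi e^\chi .
\]
The observed likelihood ratios are the conditional expectations given $(Y,Z)$. By Step 1 and independence,
\[
\Gamma_j:=\E\{F'(0)X_j\mid Y,Z\}=\big[Y-\E\{\alpha(X_0)\mid T\}\big]\frac{Z_j}{1+\sigma_k^2}.
\]
This variable is independent of $\theta'^TX$, and $\E\Gamma_j^2\le\rho/(1+\sigma_k^2)$. Apply the conditional Jensen inequality to $1/y$ and to $x^2/y$, and use $\E e^{|\theta'^TX|}\le4$. For small $\|\theta\|_2$ we obtain
\[
\chi^2(P_\theta,P_{\theta'})\le2\epsilon^2\,\E\frac{\Gamma_j^2}{F(\theta'^TX)}+2\,\E\frac{\Xi^2}{F(\theta'^TX)}
\le\frac{16\epsilon^2\rho}{1+\sigma_k^2}+C_\alpha\epsilon^2\|\theta\|_2^2\le\frac{17\epsilon^2\rho}{1+\sigma_k^2}.
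\]

Now draw $j_k$ uniformly from $I_k$, independently over $k$, and set
\[
\theta=\sum_k\epsilon_ke_{j_k},\qquad\epsilon_k^2=\frac{(1+\sigma_k^2)\log q}{68\,n\rho}.
\]
Then $\|\theta\|_2$ is small when $n_0$ is large. Given the other indices, the mutual information between $j_k$ and the data is at most $n\max_j\chi^2(P_\theta,P_{\theta'})\le\frac14\log q$. Since $q\ge16$, Fano's inequality shows that any guess of $j_k$ is wrong with probability at least $1/2$.

Guess $j_k$ by the vector $\epsilon_ke_j$ nearest to $\tilde\beta$ on $I_k$. A wrong guess forces a squared error of at least $\epsilon_k^2/2$ on that block. The sum of $\epsilon_k^2$ over the wrong guesses lies in $[0,\|\theta\|_2^2]$ and has mean at least $\|\theta\|_2^2/2$. So it is at least $\|\theta\|_2^2/4$ with probability at least $1/3$. On that event $\|\tilde\beta-\beta^*\|_2^2\ge\|\theta\|_2^2/8$. As $\log q\ge\frac13\log p$, this is the first term of $\mathcal M_n$.

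\subsubsection*{Step 3: The term $\sigma^4B^2$}

Let $\mu(T)=\E(X_0\mid T)$. By \eqref{joint}, the density of $X_0$ given $T$ is proportional to
\[
\exp\Big\{\frac{xT}{B_0\sigma^2}-\frac{(1+\sigma^{-2})x^2}2\Big\}\sech(B_0x/2).
\]
A density $e^{-V}$ with $V''\ge a>0$ has variance at most $1/a$ \citep{BL76}. Since $\sech$ is log-concave,
\[
0\le\mu'(T)=\frac{{\rm Var}(X_0\mid T)}{B_0\sigma^2}\le\frac1{B_0(1+\sigma^2)},\qquad\mu(0)=0 .
\]
We also have $\E\{\pi'(T)T^2\}\le C\rho$. For $\tau\le1$ this holds because $\pi'(u)u^2$ is bounded. For $\tau>1$ it follows from \eqref{rho}, because by \eqref{joint} the density of $T$ is at most $\tau^{-1}e^{-\tau^2/8}\cosh(u/2)$. Therefore
\[
\E\big[\{Y-\pi(T)\}^2\mu(T)^2\big]\le\mathcal I:=\frac{C\rho}{B_0^2(1+\sigma^2)^2}.
\]

The function $f(T)=\pi(T)\mu(T)-\E\{\pi(\eta)X_0\mid T\}$ is square integrable and centred. By Step 1, there is a bounded centred $\alpha_1$ with $\E[f(T)+\E\{\alpha_1(X_0)\mid T\}]^2\le\mathcal I$. Consider the coefficient $(B_0+t)e_0$ with the relative covariate density $1+t\alpha_1(x_0)$. This model lies in $\mathcal P$ for small $t>0$. Its complete-data likelihood ratio is
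\[
1+t\big[\{Y-\pi(\eta)\}X_0+\alpha_1(X_0)\big]+O_{L^2}(t^2).
\]
Given $(Y,Z)$, the bracket has conditional mean
\[
\{Y-\pi(T)\}\mu(T)+f(T)+\E\{\alpha_1(X_0)\mid T\}.
\]
So for small $t$ the observed $\chi^2$-divergence from the base model is at most $5t^2\mathcal I$.

Take $t^2=2/(45n\mathcal I)$, which is small for large $n_0$. By Pinsker's inequality, the two laws of the sample are within $1/3$ in total variation. Hence, under one of them, $\|\tilde\beta-\beta^*\|_2\ge t/2$ with probability at least $1/3$. Finally $t^2\ge c\sigma^4B^2/\{n\rho(\sigma B)\}$. \qed

\section{Summary}

In sparse logistic regression with an unknown covariate law, normal measurement error reduces the effective sample size from $n$ to $n\rho(\tau)\asymp ne^{-\tau^2/8}/(1+\tau)$. A weighted Lasso built on the score \eqref{score} attains this rate in polynomial time, and the observed column norms are rate-optimal weights for it.

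The results have three limits. The threshold $n_0$ in Theorem \ref{minimax} is not explicit, and we make no optimality claim below it. The factor $(1+B)^6$ between the two bounds comes from the curvature of the error-free model, and we do not claim that it is sharp. Uniqueness of the root is a population statement; in a sample, we prove that all solutions in $\cB$ are close to $\beta^*$.

\end{document}
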